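\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\Regret}{\operatorname{Regret}}

\title{Regret Bounds for Randomized Rounding via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Golovin, Sculley, McMahan and Young for online gradient descent with randomized rounding. The proof replaces the comparator by its conditional expectation and telescopes one quadratic potential. It allows adaptive adversaries, adaptive schedules, and comparators chosen in hindsight. It also removes the additive $\gamma R\sqrt{T}$ term from the bound and halves the remaining cost of rounding. When learning rates come from randomized counters, a few more lines improve their $o(T^{1/2+\delta})$ guarantee to $O(\sqrt{T})$.
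\end{abstract}

\section{Introduction}

A large linear model fits in much less memory if its coefficients are kept on a coarse grid. Gradient steps may then be smaller than the grid spacing, but randomized rounding preserves them on average. The main theorem of \citet[Theorem~3.1]{golovin} shows that this costs little regret. Consider online gradient descent (OGD) on $[-R,R]$ with gradients bounded by $G$, non-increasing learning rates $\eta_t$, and grid spacings $\epsilon_t\le\gamma\eta_t$. Writing $\eta_{1:T}=\sum_{t=1}^T\eta_t$, the theorem states that
\begin{equation}\label{eq:old}
\E[\Regret(\beta^*)]\le \frac{(2R)^2}{2\eta_T}+\frac12(G^2+\gamma^2)\,\eta_{1:T}+\gamma R\sqrt{T}.
\end{equation}

The difficulty lies in the comparator $\beta^*$. If it is fixed in advance, a rounding increases the expected squared distance to it by at most $\epsilon_t^2/4$, and the usual analysis of OGD applies. Against an adaptive adversary, however, the best point in hindsight depends on the rounding coins. For a comparator that depends on the direction of a rounding, the expected increase can be $R\epsilon_t+\epsilon_t^2/4$, which is too much to pay on every round. Existing arguments therefore collect the rounding errors into a separate sum and show that they largely cancel.

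We avoid that second argument. On each round we compare the iterate with the current \emph{forecast} of $\beta^*$, its conditional expectation given the past. A rounding can be correlated with $\beta^*$ only if the forecast moves, and a small change to the usual potential pays for this movement.

\paragraph{Contributions}
\begin{enumerate}
\item We prove Eq.~\eqref{eq:old} with one potential, one use of Jensen's inequality, and one telescoping sum (Appendix~\ref{app:main}). No earlier regret bound is invoked, even for unrounded OGD.
\item The bound we obtain is stronger. The term $\gamma R\sqrt T$ disappears, and $\gamma^2$ becomes $\gamma^2/2$.
\item We deduce $O(\sqrt T)$ expected regret with approximate feature counts, without tail bounds for the counters.
\end{enumerate}

\section{Related Work}

\paragraph{Rounded Gradient Descent}
The closest work is that of \citet{golovin}, to whom the algorithms below are due. Their proof follows the analysis of \citet{zinkevich} and is left with a residual sum, which it splits into a quadratic part and a linear part. The quadratic part is controlled by the variance of the rounding. The linear part is bounded by $R$ times the absolute value of a sum of rescaled rounding errors. That quantity is then bounded by passing to its second moment and showing that the errors, although dependent, are uncorrelated. We keep Zinkevich's one-step inequality and the variance of a single rounding. The residual sum, its splitting, and the second-moment and covariance calculations are not needed.

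\paragraph{Fixed Comparators}
\citet{flaxman} extend Zinkevich's analysis to unbiased gradient estimates, and \citet{li} treat stochastic rounding as zero-mean noise in the update. These analyses concern a comparator fixed in advance, so they do not give Eq.~\eqref{eq:old} for the hindsight optimum against an adaptive adversary.

\paragraph{Comparators Chosen in Hindsight}
The standard general tool for random comparators is the ghost-iterate technique of \citet{nemirovski}; see \citet{alacaoglu} and \citet{neu} for recent treatments. It also isolates the noise sum, and bounds it by running a second descent algorithm on the noise. This requires a second sequence of iterates and a second application of a regret bound.

\paragraph{Forecasts as Martingales}
Tracking the posterior of the optimal action is familiar from Bayesian regret analysis \citep{russo}. In particular, \citet{lattimore} pay for the movement of such a martingale with the growth of a bounded convex function. We borrow this idea. Our contribution is to merge it with Zinkevich's squared distance into a single potential whose range is still $[0,(2R)^2]$. We have not seen this combination elsewhere.

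\section{Learning with Rounded Coefficients and Approximate Counts}

We first describe the one-dimensional method, Algorithm~1 of \citet{golovin}. It starts at $\hb_1=0$ and does the following on rounds $t=1,\dots,T$.
\begin{enumerate}
\item Play $\hb_t$, observe $g_t$, and choose a learning rate $\eta_t>0$ and a resolution $\epsilon_t$.
\item Let $\beta_{t+1}$ be the projection of $\hb_t-\eta_tg_t$ onto $[-R,R]$.
\item Write $\beta_{t+1}=\epsilon_t(k+p)$ with $k\in\mathbb Z$ and $0\le p<1$. Using a fresh coin, set $\hb_{t+1}=\epsilon_t(k+1)$ with probability $p$, and $\hb_{t+1}=\epsilon_tk$ otherwise.
\end{enumerate}
As in that paper, $\pm R$ lie on every grid used, so all iterates stay in $[-R,R]$. We also allow $\epsilon_t=0$, meaning $\hb_{t+1}=\beta_{t+1}$.

Let $\E_t$ denote expectation conditioned on everything that happens before the rounding on round $t$, and let $\E_{T+1}$ condition on the whole run. The adversary and the schedules may depend on the past in any way. We use only that $\hb_t$, $g_t$, $\eta_t$ and $\epsilon_t$ are determined before that rounding. Step~3 has mean $\beta_{t+1}$ and variance $\epsilon_t^2p(1-p)$, so
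\begin{equation}\label{eq:round}
\E_t[\hb_{t+1}]=\beta_{t+1},
\qquad
\E_t[\hb_{t+1}^2]\le\beta_{t+1}^2+\epsilon_t^2/4.
\end{equation}

\subsection{Regret Bounds for Rounded Coefficients}

Define
\[
\Regret(\beta^*)=\sum_{t=1}^T g_t(\hb_t-\beta^*).
\]
If $g_t$ is a subgradient at $\hb_t$ of a convex loss $f_t$, this is an upper bound on $\sum_t\big(f_t(\hb_t)-f_t(\beta^*)\big)$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Run the method above with adaptive non-increasing learning rates $\eta_t$ and resolutions $\epsilon_t\le\gamma\eta_t$, against an adaptive adversary with $|g_t|\le G$. Let $\beta^*\in[-R,R]$ be any comparator, possibly depending on the whole run. Then
\begin{equation}\label{eq:main}
\E[\Regret(\beta^*)]\le\E\left[\frac{(2R)^2}{2\eta_T}+\sum_{t=1}^T c_t\right],
\quad\text{where}\quad
c_t=\frac{\eta_tg_t^2}{2}+\frac{\epsilon_t^2}{4\eta_t}
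\le\frac12\Big(G^2+\frac{\gamma^2}{2}\Big)\eta_t .
\end{equation}
\end{theorem}

This implies Eq.~\eqref{eq:old} term by term. (If the learning rates are random, so is the right side of Eq.~\eqref{eq:old}, and it is read in expectation.)

For convex losses on $[-R,R]^d$, the per-coordinate method (Algorithm~2 of \citealp{golovin}) runs one copy on each coordinate $i$ and skips the rounds with $g_{t,i}=0$. We assume $\|g_t\|_\infty\le G$ and $\epsilon_{t,i}\le\gamma\eta_{t,i}$. We write $\Regret$ for the regret against the best point of the cube in hindsight, and $\tau_{t,i}$ for the number of rounds $s\le t$ with $g_{s,i}\ne0$.

\begin{corollary}\label{cor:exact}
For any $\alpha>0$, the per-coordinate method with $\eta_{t,i}=\alpha/\sqrt{\tau_{t,i}}$ satisfies
\[
\E[\Regret]\le\left(\frac{2R^2}{\alpha}+\alpha\Big(G^2+\frac{\gamma^2}{2}\Big)\right)\sum_{i=1}^d\E\big[\sqrt{\tau_{T,i}}\,\big].
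\]
\end{corollary}

\begin{proof}
By convexity, the regret is at most the sum over $i$ of the linear regrets against coordinate $i$ of the hindsight optimum. Apply Theorem~\ref{thm:main} to each coordinate. A skipped round has $g_t=\epsilon_t=0$, hence $c_t=0$. On the other rounds the learning rates sum to at most $2\alpha\sqrt{\tau_{T,i}}$, since $\sum_{j=1}^n j^{-1/2}\le2\sqrt n$. While $\tau_{t,i}=0$ the learning rate is unused, and we assign it any value $L\ge\alpha$. Then $1/\eta_{T,i}\le\sqrt{\tau_{T,i}}/\alpha+1/L$, and we let $L\to\infty$.
\end{proof}

For $\alpha=\sqrt2R/\sqrt{G^2+\gamma^2}$, the leading factor is at most $2R\sqrt{2(G^2+\gamma^2)}$. This gives Corollary~3.2 of \citet{golovin} without its terms $\gamma R\sqrt{\tau_{T,i}}$.

\subsection{Regret Bounds for Approximate Counts}

To save more memory, each exact count can be replaced by a randomized counter \citep{morris,flajolet}. Fix a base $b>1$. The counter of coordinate $i$ starts at $C=1$. Whenever $g_{t,i}\ne0$, a fresh coin raises it by one with probability $b^{-C}$. The estimated count after this step is $\tilde\tau_{t,i}=(b^C-b)/(b-1)$.

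\begin{theorem}\label{thm:count}
Let $\kappa=1+\sqrt{b+1}$. For any $\alpha>0$, the per-coordinate method with $\eta_{t,i}=\alpha/\sqrt{\tilde\tau_{t,i}+1}$ satisfies
\[
\E[\Regret]\le\left(\frac{2R^2}{\alpha}+\frac{\kappa\alpha}{2}\Big(G^2+\frac{\gamma^2}{2}\Big)\right)\sum_{i=1}^d\sqrt{1+\E[\tau_{T,i}]}.
\]
\end{theorem}

For $\alpha=R/\sqrt{G^2+\gamma^2}$, each coordinate contributes at most
\[
(2+\kappa/2)\,R\sqrt{G^2+\gamma^2}\,\sqrt{T+1}.
\]
With the same $\alpha$, Theorem~3.3 of \citet{golovin} gives $o\big(R\sqrt{G^2+\gamma^2}\,T^{1/2+\delta}\big)$ for every $\delta>0$, using upper and lower tail bounds for the counter. Our proof, in Appendix~\ref{app:count}, computes two one-step expectations instead.

\section{Conclusions}

Rounded OGD can be analyzed against a hindsight comparator with one inequality per round and a telescoping sum, just as exact OGD is. The comparator's dependence on the rounding coins needs no separate estimate and adds no separate term to the bound.

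The argument is not tied to grids or to one dimension, because the identity behind the potential is the parallelogram law. With squared Euclidean norms in place of squares, the same proof gives Eq.~\eqref{eq:main} on any closed convex subset of the ball of radius $R$ about the origin. The rounding need only stay in the set, be unbiased, and have conditional mean squared error at most $\epsilon_t^2/4$.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume the right side of Eq.~\eqref{eq:main} is finite, and then so is every expectation below. For $x,u\in[-R,R]$, define
\[
\Phi(x,u)\;=\;(x+u)^2+2(R^2-x^2)\;=\;2(R^2+u^2)-(x-u)^2 .
\]
The first form shows $\Phi\ge0$, and the second shows $\Phi\le(2R)^2$. Let $u_t=\E_t[\beta^*]\in[-R,R]$ and $\Phi_t=\Phi(\hb_t,u_t)$.

For the gradient step, use the second form. Projection does not increase the distance to $u_t$, so
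\begin{equation}\label{eq:step}
\Phi(\beta_{t+1},u_t)-\Phi_t
\;\ge\;(\hb_t-u_t)^2-(\hb_t-\eta_tg_t-u_t)^2
\;=\;2\eta_tg_t(\hb_t-u_t)-\eta_t^2g_t^2 .
\end{equation}

For the rounding, use the first form. Unbiasedness and the tower rule give $\E_t[\hb_{t+1}+u_{t+1}]=\beta_{t+1}+u_t$. Hence $\E_t[(\hb_{t+1}+u_{t+1})^2]\ge(\beta_{t+1}+u_t)^2$ by Jensen's inequality, and Eq.~\eqref{eq:round} yields
\begin{equation}\label{eq:jensen}
\E_t[\Phi_{t+1}]-\Phi(\beta_{t+1},u_t)\;\ge\;-\epsilon_t^2/2 .
\end{equation}

Add Eqs.~\eqref{eq:step} and~\eqref{eq:jensen} and divide by $2\eta_t$. Since $\Phi_t\ge0$ and $1/\eta_t\ge1/\eta_{t-1}$ (with $1/\eta_0=0$),
\[
\E_t\big[g_t(\hb_t-\beta^*)\big]
\;=\;g_t(\hb_t-u_t)
\;\le\;\E_t\left[\frac{\Phi_{t+1}}{2\eta_t}\right]-\frac{\Phi_t}{2\eta_{t-1}}+c_t .
\]
Take expectations and sum over $t$. The potential terms telescope to $\E[\Phi_{T+1}/(2\eta_T)]$, and $\Phi_{T+1}\le(2R)^2$. \qed

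\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

As in Corollary~\ref{cor:exact}, it suffices to treat one coordinate, so we drop the index $i$. Let $I_t$ be the indicator of $g_t\ne0$. Let $N_t=\tilde\tau_t+1$, which is non-decreasing with $N_0=1$. Since $\eta_t=\alpha/\sqrt{N_t}$ and skipped rounds have $c_t=0$, Theorem~\ref{thm:main} bounds the expected regret of the coordinate by
\begin{equation}\label{eq:count}
\frac{2R^2}{\alpha}\,\E\big[\sqrt{N_T}\big]
+\frac{\alpha}{2}\Big(G^2+\frac{\gamma^2}{2}\Big)\,\E\left[\sum_{t=1}^T\frac{I_t}{\sqrt{N_t}}\right].
\end{equation}

When $I_t=1$, the value $N=(b^C-1)/(b-1)$ jumps to $bN+1=N+b^C$ with probability $b^{-C}$, the reciprocal of the jump size. Let $\E'_t$ condition on the past and on $g_t$, just before the counter's coin is tossed. Then
\[
\E'_t[N_t-N_{t-1}]=I_t,
\qquad
\E'_t\big[\sqrt{N_t}-\sqrt{N_{t-1}}\big]
=\frac{I_t}{\sqrt{bN_{t-1}+1}+\sqrt{N_{t-1}}}
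\ge\frac{I_t}{\kappa\sqrt{N_{t-1}}},
\]
where the inequality uses $N_{t-1}\ge1$. Summing the first relation gives $\E[N_T]=1+\E[\tau_T]$, so $\E[\sqrt{N_T}]\le\sqrt{1+\E[\tau_T]}$ by Jensen's inequality. Summing the second and using $N_t\ge N_{t-1}$ gives
\[
\E\left[\sum_{t=1}^T\frac{I_t}{\sqrt{N_t}}\right]\le\kappa\,\E\big[\sqrt{N_T}\big].
\]
Substituting both bounds into Eq.~\eqref{eq:count} proves the theorem. \qed

\end{document}
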